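\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{tm}{Theorem}[section]
\newtheorem{df}[tm]{Definition}
\newtheorem{lm}[tm]{Lemma}
\newtheorem{co}[tm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[tm]{Example}
\newtheorem{re}[tm]{Remark}

\newcommand{\X}{\mathbf X}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\bc}{\mathbf c}
\newcommand{\bS}{\mathbf S}
\newcommand{\E}{\mathbf E}
\newcommand{\Prb}{\mathbf{Pr}}
\newcommand{\Om}{\mathbf\Omega}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\F}{\mathcal F}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\operatorname{dist}}

\title{Optimal Stability Bounds for Graph-Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalization error of uniformly stable algorithms is known up to constant factors when the examples are independent. For examples with a general dependency graph, the available bound involves the forest complexity of the graph. It requires stability $o(n^{-1/2})$, and on bounded-degree expanders it does not tend to zero at all. We prove that for every dependency graph, a $\beta$-uniformly stable algorithm with loss in $[0,M]$ has generalization gap at most
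\[
M\sqrt{\frac{\chi^*\ln(2/\delta)}{2n}}+8\beta(\bar d+1)\ln(2/\delta)
\]
with probability $1-\delta$, where $\chi^*$ is the fractional chromatic number and $\bar d$ is the average degree. Thus the optimal i.i.d.\ rate holds on all graphs of bounded degree. With matching lower bounds, we determine the worst-case gap up to universal constants, jointly in the sample size, stability, confidence, maximum degree and chromatic number. The proof uses no inequality of McDiarmid type. It rests on a new determinant bound for products of data-dependent densities, which also gives fast rates.
\end{abstract}

\section{Introduction}

A generalization bound says how far the training error of a learned hypothesis can be from its error on new data. Most such bounds are proved for independent and identically distributed (i.i.d.) examples. Data collected over time, in space or on a network seldom meet this assumption, and one would like to know how much is lost when it fails.

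One approach measures dependence numerically, by mixing coefficients \cite{mohri,fu,abeles} or by Dobrushin's condition \cite{dagan}. Another, which we follow, records in a graph which examples may be dependent and puts no limit on the strength of that dependence. For a \emph{fixed} hypothesis, Janson \cite{janson} showed that Hoeffding's inequality survives with $n$ replaced by $n/\chi^*$, where $\chi^*$ is the fractional chromatic number of the graph. Rademacher and PAC-Bayes bounds were later derived from the same coloring argument \cite{usunier,ralaivola}.

Uniform stability gives bounds that depend on the algorithm and not on the size of a hypothesis class. Let $\beta$ be the stability parameter, $M$ a bound on the loss and $1-\delta$ the confidence. For i.i.d.\ data, Bousquet and Elisseeff \cite{be} deduced from McDiarmid's inequality \cite{mcdiarmid} a gap of order $(\beta\sqrt n+M/\sqrt n)\sqrt{\ln(1/\delta)}$. Feldman and Vondr\'ak \cite{fv18,fv19} and Bousquet, Klochkov and Zhivotovskiy \cite{bkz} reduced the factor $\sqrt n$ next to $\beta$ to a logarithmic one. Nguyen-Cung and Nguyen \cite{nn1} recently removed it. The resulting rate,
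\begin{equation}\label{eq:iid}
M\sqrt{\ln(1/\delta)/n}+\beta\ln(1/\delta),
\end{equation}
is optimal \cite{liulu,dewasurendra,nn2}. For stationary $\psi$-mixing sequences, Fu et al.\ \cite{fu} obtained related bounds with logarithmic losses.

A stability theory for general dependency graphs was initiated by Zhang, Liu, Wang and Wang \cite{zlww}. They proved a McDiarmid-type inequality in terms of the \emph{forest complexity} $\Lambda(G)$ (see also \cite{zhang}), and obtained a gap of order
\begin{equation}\label{eq:old}
\beta(\Delta+1)+(\beta+M/n)\sqrt{\Lambda(G)\ln(1/\delta)},
\end{equation}
where $\Delta$ is the maximum degree. To our knowledge this is still the best bound for general graphs; see the survey \cite{survey}. It has two limitations. Since $\Lambda(G)\ge n$, it does not vanish when $\beta$ is of order $n^{-1/2}$, the usual regime in convex learning \cite{fv19}. Moreover, $\Lambda(G)$ is a global quantity, and it can be of order $n^2$ even if every example has only three neighbors. Does a stable algorithm need the dependency graph to resemble a forest, or is it enough that each example depends on few others?

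We show that sparsity is enough, and we find its exact cost. For every dependency graph, with probability at least $1-\delta$ the gap is at most
\begin{equation}\label{eq:new}
M\sqrt{\frac{\chi^*\ln(2/\delta)}{2n}}+8\beta(\bar d+1)\ln(2/\delta),
\end{equation}
where $\bar d$ is the average degree. The first term is Janson's bound for a fixed hypothesis at level $\delta/2$, with the same constant. The second is the price of choosing the hypothesis from the data. We prove lower bounds that determine the worst-case gap in all parameters simultaneously. They show that the chromatic number and the degree have different roles: the full degree is needed in the second term even for bipartite graphs.

The known proofs of \eqref{eq:iid} use the product structure of the sample, through bounded differences, symmetrization or Hoeffding decompositions. Our proof only uses that each example is independent of its non-neighbors. We bound the expectation of a product of densities that are both chosen from the data and evaluated at the data. The closest earlier result is a lemma of \cite{nn1}, which bounds such a product for independent random signs by introducing auxiliary uniform variables and counting pairs of fixed points of a random map. We also use auxiliary uniform variables, but in a peeling process that never looks at the neighbors of an example before that example has been integrated out.

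Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:conc} presents the concentration inequalities. Section~\ref{sec:gen} contains the generalization bounds, the lower bounds and applications, and Section~\ref{sec:end} lists open questions. Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$. The random vector $\X=(X_1,\dots,X_n)$ takes values in a product $\Om=\prod_i\Omega_i$ of Polish spaces, and $\mu_i$ is the law of $X_i$. All given functions are Borel measurable.

For a graph $G$ on $[n]$, let $N[i]$ consist of $i$ and its neighbors, and let $N[J]=\bigcup_{i\in J}N[i]$. The degree of $i$ is $d_i$, the average degree is $\bar d$ and the maximum degree is $\Delta$. The fractional chromatic number $\chi^*=\chi^*(G)$ is the minimum of $\sum_kw_k$ over finite families of independent sets $I_k$ with weights $w_k>0$ such that $\sum_{k:i\in I_k}w_k=1$ for all $i$. One has $\chi^*\le\Delta+1$.

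\begin{df}[$\bc$-Lipschitz]
For $\bc\in[0,\infty)^n$, a function $f:\Om\to\R$ is $\bc$-Lipschitz if $|f(\x)-f(\y)|\le\sum_{j:x_j\ne y_j}c_j$ for all $\x,\y\in\Om$.
\end{df}

\begin{df}[Dependency Graph]\label{df:dep}
A graph $G$ on $[n]$ is a dependency graph of $\X$ if $(X_i)_{i\in I}$ and $(X_j)_{j\in J}$ are independent whenever $I$ and $J$ are disjoint and no edge joins them.
\end{df}

Our lower bounds satisfy this definition in full. Our upper bounds need only the weaker condition familiar from the Lov\'asz local lemma:
\begin{equation}\label{eq:local}
X_i\text{ is independent of }(X_j)_{j\notin N[i]},\text{ for every }i\in[n].
\end{equation}

For comparison only, we recall the inequality behind \eqref{eq:old}. If $G$ is a dependency graph of $\X$ and $f$ is $\bc$-Lipschitz, then by \cite{zlww},
\begin{equation}\label{eq:forest}
\Prb\big(f(\X)-\E f(\X)\ge t\big)\le\exp\left(-\frac{2t^2}{\Lambda(G)\|\bc\|_\infty^2}\right)\qquad(t>0).
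\end{equation}
Here $\Lambda(G)$ is the least cost of a partition of $[n]$ whose quotient graph is a forest. The cost of a partition is at least the sum of the squared sizes of its parts.

\section{Concentration for Stable Sums of Graph-Dependent Variables}\label{sec:conc}

We study sums $\sum_ih_i(X_i,\X)$ in which $h_i$ may vary freely with its first argument but varies slowly with its second. In learning, the first argument is the point at which the loss is evaluated, and the second is the training sample. We treat independent sets of indices first, and then arbitrary sets. Throughout this section $\X$ and $G$ satisfy \eqref{eq:local}. For $T\subseteq[n]$ we put
\[
b_{\bc}(T)=\sum_{i\in T}\ \sum_{j\in N[i]}c_j .
\]

\subsection{A Determinant Bound for Independent Sets}

If $I$ is an independent set of $G$ and $p_i$ is a fixed probability density with respect to $\mu_i$, then $\E\prod_{i\in I}p_i(X_i)=1$. This identity is the basis of Chernoff's method. Our first theorem allows the densities to depend on the whole of $\X$.

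\begin{tm}\label{tm:det}
Let $I$ be an independent set of $G$. For $i\in I$, let $p_i:\Omega_i\times\Om\to(0,\infty)$ satisfy
\begin{enumerate}
\item $\int p_i(z,\x)\,\mu_i(dz)\le1$ for every $\x\in\Om$;
\item $\ln p_i(z,\cdot)$ is $(c_{i1},\dots,c_{in})$-Lipschitz for every $z\in\Omega_i$.
\end{enumerate}
Define $A=(a_{ik})_{i,k\in I}$ by $a_{ik}=\sum_{j\in N[k]}c_{ij}$. If all row sums of $A$ are less than $1$, then
\[
\E\prod_{i\in I}p_i(X_i,\X)\le\frac1{\det(\Id-A)} .
\]
In particular, if $c_{ij}=c_j$ for all $i,j$ and $b_{\bc}(I)<1$, the expectation is at most $1/(1-b_{\bc}(I))$.
\end{tm}

The theorem does not reduce to the independent case by conditioning on the variables outside $I$, since those variables may determine $(X_i)_{i\in I}$ completely. The proof keeps a set $J\subseteq I$ of unresolved indices and hides all variables in $N[J]$. The visible variables give a lower envelope for each density. An index is resolved when an auxiliary height attached to it falls below its envelope. This uncovers more variables and raises the other envelopes. The volume of the set of heights for which all indices get resolved has expectation at most $1$. By the matrix-tree theorem, that volume is also at least $\det(\Id-A)\prod_ip_i(X_i,\X)$. The details are in Appendix~\ref{app:det}.

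\subsection{Chernoff and Hoeffding Bounds for General Index Sets}

\begin{df}[Stable Family]
Bounded functions $h_i:\Omega_i\times\Om\to\R$, $i\in[n]$, form a $\bc$-stable family if $h_i(z,\cdot)$ is $\bc$-Lipschitz for all $i$ and $z$. For $\lambda>0$ we write
\[
\psi_i(\lambda,\x)=\frac1\lambda\ln\int e^{\lambda h_i(z,\x)}\,\mu_i(dz).
\]
\end{df}

\begin{tm}\label{tm:chernoff}
For every $\bc$-stable family, every $T\subseteq[n]$ and every $\lambda>0$,
\[
\E\exp\left(\frac{\sum_{i\in T}\big(h_i(X_i,\X)-\psi_i(\lambda,\X)\big)}{\chi^*/\lambda+4b_{\bc}(T)}\right)\le2 .
\]
\end{tm}

To prove this, we apply Theorem~\ref{tm:det} to exponential tilts on each class of a fractional coloring, and combine the classes by convexity as in \cite{janson}. Hoeffding's lemma then gives the next statement. Both proofs are in Appendix~\ref{app:chernoff}.

\begin{co}\label{co:hoeffding}
Let $(h_i)$ be a $\bc$-stable family such that, for each $\x$, the values of $h_i(\cdot,\x)$ lie in an interval of length $M_i$. Let $T\subseteq[n]$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
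\[
\sum_{i\in T}\left(h_i(X_i,\X)-\int h_i(z,\X)\,\mu_i(dz)\right)
\le\sqrt{\frac{\chi^*\ln(2/\delta)}2\sum_{i\in T}M_i^2}+4b_{\bc}(T)\ln(2/\delta).
\]
The same holds with the left side replaced by its conditional expectation given any $\sigma$-field.
\end{co}

\subsection{Illustrations and Examples}

Take $T=[n]$, $c_j=\gamma$ and $M_i=M$, and divide the sum in Corollary~\ref{co:hoeffding} by $n$. This average has Lipschitz coefficients $2\gamma+M/n$. At fixed confidence, \eqref{eq:forest} bounds its fluctuations by $O((\gamma+M/n)\sqrt{\Lambda(G)})$. In each of the following examples, Corollary~\ref{co:hoeffding} gives $O(\gamma+M/\sqrt n)$.

\begin{ex}[$G$ is a tree or a cycle]
Here $\chi^*\le3$ and $\bar d\le2$, whatever the maximum degree. Since $\Lambda(G)=\Theta(n)$, inequality \eqref{eq:forest} gives $O(\gamma\sqrt n+M/\sqrt n)$.
\end{ex}

\begin{ex}[$G$ is a square grid]
Here $\chi^*=2$ and $\bar d\le4$. The estimate $\Lambda(G)=O(n^{3/2})$ of \cite{zlww} gives $O(\gamma n^{3/4}+Mn^{-1/4})$.
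\end{ex}

\begin{ex}[$G$ is a $3$-regular expander]
Here $\chi^*\le4$ and $\bar d=3$. A partition whose quotient is a forest has a part whose removal leaves components of size at most $n/2$. In an expander this part has $\Omega(n)$ vertices. Hence $\Lambda(G)=\Theta(n^2)$, and \eqref{eq:forest} gives only $O(\gamma n+M)$.
\end{ex}

\section{Optimal Generalization Theory for Graph-Dependent Data}\label{sec:gen}

Let $\bS=(z_1,\dots,z_n)$ be a training sample of points $z_i=(x_i,y_i)$ in a Polish space $\mathcal X\times\mathcal Y$. Each $z_i$ has law $D$, and $G$ is a dependency graph of $\bS$. For a hypothesis $f$ and $z=(x,y)$, write $\ell_f(z)=\ell(y,f(x))$ for the loss. The upper bounds do not use this particular form of $\ell_f$. The generalization error and the empirical error are
\[
R(f)=\E_{z\sim D}[\ell_f(z)],\qquad\widehat R(f)=\frac1n\sum_{i=1}^n\ell_f(z_i).
\]
A learning algorithm maps $\bS$ to a hypothesis $f_{\bS}$, with $\ell_{f_{\bS}}(z)$ jointly measurable in $(\bS,z)$. Its generalization gap is $\Phi(\bS)=R(f_{\bS})-\widehat R(f_{\bS})$.

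\subsection{Upper Bounds via Algorithmic Stability}

Let $\bS^{\setminus i}$ denote $\bS$ with its $i$-th point deleted.

\begin{df}[Uniform Stability \cite{be}]
An algorithm is $\beta$-uniformly stable if $|\ell_{f_{\bS}}(z)-\ell_{f_{\bS^{\setminus i}}}(z)|\le\beta$ for all samples $\bS$ of size $n$, all $i\in[n]$ and all $z$.
\end{df}

Replacing one point then changes each loss by at most $2\beta$. This is the only consequence of stability that we use.

\begin{tm}\label{tm:main}
Suppose that the algorithm is $\beta$-uniformly stable and the loss takes values in $[0,M]$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R(f_{\bS})\le\widehat R(f_{\bS})+M\sqrt{\frac{\chi^*\ln(2/\delta)}{2n}}+8\beta(\bar d+1)\ln(2/\delta).
\]
The last term can be replaced by $\frac1n\sum_i\min\{M,\,8\beta(d_i+1)\ln(2/\delta)\}$. Both statements also hold with $R$ and $\widehat R$ exchanged.
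\end{tm}

This is Corollary~\ref{co:hoeffding} applied to the loss of the learned hypothesis. For the empty graph it gives another proof of \eqref{eq:iid}. Theorem~\ref{tm:chernoff} retains the moment generating function of the learned loss, so it also yields fast rates.

\begin{tm}\label{tm:fast}
Suppose that the algorithm is $\beta$-uniformly stable. Fix a function $g:\mathcal X\times\mathcal Y\to\R$ and put $e_f=\ell_f-g$. Assume that there are $M,B>0$ with $|e_f|\le M$ and $\E_D[e_f^2]\le B\,\E_D[e_f]$ for every possible output $f$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\E_D[e_{f_{\bS}}]\le\frac2n\sum_{i=1}^ne_{f_{\bS}}(z_i)+\left(\frac{2\max\{M,2B\}\,\chi^*}n+16\beta(\bar d+1)\right)\ln(2/\delta).
\]
\end{tm}

For a loss in $[0,M]$ one can always take $g=0$ and $B=M$. If $g$ is the loss of a risk minimizer, the assumption is the usual Bernstein condition and the theorem bounds the excess risk. For i.i.d.\ data, results of this kind are due to \cite{kz,nn2}. Both theorems are proved in Appendix~\ref{app:upper}.

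\subsection{Matching Lower Bounds}

By a \emph{$(G,\beta,M)$-problem} we mean a sample with identical marginals and dependency graph $G$, a loss with values in $[0,M]$, and a $\beta$-uniformly stable algorithm.

\begin{tm}\label{tm:lower}
There is a universal constant $c>0$ with the following properties. Let $n\ge1$, $\beta\ge0$, $M>0$ and $0<\delta\le e^{-5}$, and put $L=\ln(1/\delta)$.
\begin{enumerate}
\item[(a)] For every graph $G$ on $[n]$, some $(G,\beta,M)$-problem has, almost surely,
\[
\Phi(\bS)=\frac1n\sum_{i=1}^n\min\{M,\ \beta(d_i+1)\}.
\]
\item[(b)] Let $k\in[n]$, and let $G$ consist of $\lfloor n/k\rfloor$ disjoint $k$-cliques and a clique on the remaining vertices. Some $(G,\beta,M)$-problem has, with probability greater than $\delta$,
\[
\Phi(\bS)\ge c\min\big\{M,\ M\sqrt{kL/n}+\beta kL\big\}.
\]
\item[(c)] For every integer $0\le\Delta<n$, there is a bipartite graph $G$ on $[n]$ with maximum degree at most $\Delta$ such that some $(G,\beta,M)$-problem has, with probability greater than $\delta$,
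\[
\Phi(\bS)\ge c\min\{M,\ \beta n,\ \beta(\Delta+1)L\}.
\]
\end{enumerate}
The algorithms are deterministic, symmetric in the examples, and $\beta$-uniformly stable at every sample size.
\end{tm}

By (a), at fixed confidence the refined stability term of Theorem~\ref{tm:main} has the right order on \emph{every} graph. Part (b) is the i.i.d.\ lower bound \cite{dewasurendra,nn2} with each example repeated $k$ times. Part (c) is the main construction. In a bipartite graph an example cannot be repeated across its neighborhood, because its neighbors must be mutually independent. We instead spread each example over an expander by secret sharing, so that erasing $r$ examples requires deleting on the order of $\min\{\Delta r,n\}$ points. The proofs are in Appendix~\ref{app:lower}.

\begin{co}\label{co:minimax}
Let $2\le\chi\le\Delta+1\le n$ be integers and let $0<\delta\le e^{-5}$. Let $\varepsilon^*$ be the infimum of all $\varepsilon$ such that $\Prb(\Phi(\bS)>\varepsilon)\le\delta$ for every $(G,\beta,M)$-problem in which $G$ has $n$ vertices, maximum degree at most $\Delta$, and $\chi^*(G)\le\chi$. Up to universal constant factors,
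\[
\varepsilon^*\asymp\min\left\{M,\ \ M\sqrt{\frac{\chi\ln(1/\delta)}n}+\beta\min\{n,\ (\Delta+1)\ln(1/\delta)\}\right\}.
\]
\end{co}

\subsection{Applications: $m$-Dependent Data, Convex Losses and Dependent Test Points}

A sequence is $m$-dependent \cite{hr} if $(z_j)_{j\le i}$ and $(z_j)_{j>i+m}$ are independent for every $i$. Joining distinct indices at distance at most $m$ gives a dependency graph with $\chi^*\le m+1$ and $\bar d\le2m$. Theorem~\ref{tm:main} therefore gives the following.

\begin{co}
For an $m$-dependent sample, a loss in $[0,M]$ and a $\beta$-uniformly stable algorithm, with probability at least $1-\delta$,
\[
R(f_{\bS})\le\widehat R(f_{\bS})+M\sqrt{\frac{(m+1)\ln(2/\delta)}{2n}}+8\beta(2m+1)\ln(2/\delta).
\]
\end{co}

The corresponding bound of \cite{zlww} contains a term of order $\beta\sqrt{mn\ln(1/\delta)}$. By Theorem~\ref{tm:lower}(b), with blocks of $m+1$ consecutive indices, our bound on the gap has the optimal order once it is truncated at $M$.

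The next consequence holds on every graph and is free of the dimension.

\begin{co}\label{co:convex}
Let the hypotheses form a closed convex subset of a separable Hilbert space, and let $f\mapsto\ell_f(z)$ be $\kappa$-Lipschitz and $\alpha$-strongly convex for every $z$, with $R$ finite. For $n\ge2$, the empirical risk minimizer satisfies, with probability at least $1-\delta$,
\[
R(f_{\bS})-\min_fR(f)\le\frac{40\kappa^2(\Delta+1)\ln(2/\delta)}{\alpha n}.
\]
\end{co}

Finally, \cite{zlww} asks about the definition of generalization error in \cite{mohri}, where the test data may depend on the training sample. We can handle this error when it is averaged over a test set.

\begin{co}\label{co:test}
Let $z_1,\dots,z_{n+k}$ have common law $D$ and a dependency graph $G'$ with $s$ edges between $[n]$ and the last $k$ vertices. Train a $\beta$-uniformly stable algorithm with loss in $[0,M]$ on $\bS=(z_1,\dots,z_n)$. With probability at least $1-\delta$,
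\[
\frac1k\sum_{i=n+1}^{n+k}\E[\ell_{f_{\bS}}(z_i)\mid\bS]\le R(f_{\bS})+M\sqrt{\frac{\chi^*(G')\ln(2/\delta)}{2k}}+\frac{8\beta s}k\ln(2/\delta).
\]
\end{co}

Theorem~\ref{tm:main} then bounds $R(f_{\bS})$ in terms of the training error. Corollaries~\ref{co:minimax}, \ref{co:convex} and~\ref{co:test} are proved in Appendix~\ref{app:cor}.

\section{Conclusion and Future Work}\label{sec:end}

We have determined the worst-case generalization gap of uniformly stable algorithms on dependency graphs of given maximum degree and fractional chromatic number. The chromatic number governs the sampling error and the degree governs the stability error. No resemblance to a forest is needed. Some questions remain.
\begin{itemize}
\item Corollary~\ref{co:minimax} is a worst case over a class of graphs. What is the optimal bound for each individual graph, at every confidence level?
\item Does a version of Theorem~\ref{tm:det} hold when \eqref{eq:local} is only approximate, as in the graph-mixing model of \cite{abeles}?
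\end{itemize}

\appendix

\section{Omitted Proofs in Section~\ref{sec:conc}}

\subsection{Proof of Theorem~\ref{tm:det}}\label{app:det}

We may assume $I\ne\emptyset$. The first two lemmas are deterministic. A \emph{threshold system} $\theta$ consists of numbers $\theta_i^J\ge0$, for $i\in J\subseteq I$, such that $\theta_i^J\le\theta_i^K$ whenever $i\in K\subseteq J$. Let $W(\theta)$ be the Lebesgue measure of
\[
\mathcal U(\theta)=\big\{u\in(0,\infty)^I:\ \text{every nonempty }J\subseteq I\text{ contains an }i\text{ with }u_i\le\theta_i^J\big\}.
\]
Increasing the thresholds enlarges $\mathcal U(\theta)$. Multiplying all thresholds with lower index $i$ by the same positive number multiplies $W(\theta)$ by that number.

\begin{lm}\label{lm:chain}
For every threshold system,
\[
W(\theta)=\sum_{I=J_0\supsetneq J_1\supsetneq\dots\supsetneq J_r=\emptyset}\ \prod_{t=0}^{r-1}\ \prod_{i\in J_t\setminus J_{t+1}}\big(\theta_i^{J_t}-\theta_i^{J_{t-1}}\big),
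\]
where the sum runs over chains of all lengths and $\theta_i^{J_{-1}}=0$.
\end{lm}

\begin{proof}
Given $u$, put $J_0=I$ and $J_{t+1}=\{i\in J_t:u_i>\theta_i^{J_t}\}$. If $u\in\mathcal U(\theta)$, these sets decrease strictly until they are empty. Conversely, suppose that they reach $\emptyset$, and let $J\subseteq I$ be nonempty. Take the last $t$ with $J\subseteq J_t$ and any $i\in J\setminus J_{t+1}$. Then $u_i\le\theta_i^{J_t}\le\theta_i^J$. Hence $u\in\mathcal U(\theta)$.

So $\mathcal U(\theta)$ is partitioned according to the chain that $u$ produces. Thresholds increase along a chain. Therefore $u$ produces a given chain exactly when $\theta_i^{J_{t-1}}<u_i\le\theta_i^{J_t}$ for all $t$ and all $i\in J_t\setminus J_{t+1}$. Adding the volumes of these boxes gives the formula.
\end{proof}

The next lemma is closely related to the random-edge description of the linear threshold model in \cite{kkt}. We use the directed matrix-tree theorem \cite{tutte} in the following form. Give a rooted forest on $I$ the weight
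\[
\prod_{i\text{ a root}}r_i\prod_{i\text{ not a root}}a_{i,\mathrm{parent}(i)} .
\]
Then the total weight of all rooted forests with vertex set $I$ is the determinant of the matrix with diagonal entries $r_i+\sum_{k\ne i}a_{ik}$ and off-diagonal entries $-a_{ik}$.

\begin{lm}\label{lm:linear}
Let $A$ be a nonnegative matrix indexed by $I$ with row sums less than $1$, and let $\theta_i^J=1-\sum_{k\in J}a_{ik}$. Then $W(\theta)=\det(\Id-A)>0$.
\end{lm}

\begin{proof}
For a chain, write $L_t=J_t\setminus J_{t+1}$. In Lemma~\ref{lm:chain}, an index $i\in L_0$ contributes the factor $r_i=1-\sum_{k\in I}a_{ik}>0$. An index $i\in L_t$ with $t\ge1$ contributes $\sum_{k\in L_{t-1}}a_{ik}$. Expanding the product amounts to choosing a parent in $L_{t-1}$ for each such $i$. So the term of this chain is the total weight of the rooted forests in which $L_t$ is the set of vertices of depth $t$, for every $t$. Each rooted forest belongs to exactly one chain. Since $r_i+\sum_{k\ne i}a_{ik}=1-a_{ii}$, the matrix-tree theorem gives $W(\theta)=\det(\Id-A)$. This is at least $\prod_ir_i>0$.
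\end{proof}

Now we define the envelopes. For $i\in J\subseteq I$ let
\[
q_i^J(z,\x)=\inf\{p_i(z,\y):\ y_j=x_j\text{ for all }j\notin N[J]\}.
\]
This depends only on $z$ and $(x_j)_{j\notin N[J]}$. Its strict sublevel sets are projections of Borel sets, so it is universally measurable. We work with completed measures and $\sigma$-fields. Put
\[
Q_i^J=q_i^J(X_i,\X),\qquad m_i^J=\int q_i^J(z,\X)\,\mu_i(dz).
\]
Then $Q=(Q_i^J)$ is a random threshold system. Since $0\le q_i^J\le p_i$, we have $0\le m_i^J\le1$.

\begin{lm}\label{lm:mass}
$\E[W(Q)]\le1$.
\end{lm}

\begin{proof}
For $J\subseteq I$ let $\F_J=\sigma(X_j:j\notin N[J])$. We use two facts.
\begin{description}
\item[Fact 1.] If $K\subseteq J\subseteq I$, then $\F_J\subseteq\F_K$, and $X_i$ is $\F_K$-measurable for every $i\in J\setminus K$. Indeed, $N[K]\subseteq N[J]$, and $i\notin N[K]$ because $I$ is an independent set.
\item[Fact 2.] Given $\F_J$, the vector $(X_i)_{i\in J}$ has law $\bigotimes_{i\in J}\mu_i$. Indeed, for $i\in J$ the set $(J\setminus\{i\})\cup([n]\setminus N[J])$ is disjoint from $N[i]$. By \eqref{eq:local}, $X_i$ is independent of the vector indexed by this set. So the variables $X_i$, $i\in J$, can be split off one at a time.
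\end{description}

Introduce a symbol $*$ with $q_i^*=Q_i^*=m_i^*=0$. Let $J\subseteq I$, and let $P$ be either $*$ or a set with $J\subseteq P\subseteq I$. Define $W_{\emptyset,P}=1$ and, for $J\ne\emptyset$,
\[
W_{J,P}=\sum_{K\subsetneq J}W_{K,J}\prod_{i\in J\setminus K}(Q_i^J-Q_i^P).
\]
All factors are nonnegative. Unrolling the recursion and using Lemma~\ref{lm:chain} gives $W(Q)=W_{I,*}$. It therefore suffices to prove
\begin{equation}\label{eq:induction}
\E[W_{J,P}\mid\F_J]\le\prod_{i\in J}(1-m_i^P).
\end{equation}

We use induction on $|J|$, the case $J=\emptyset$ being trivial. Fix $K\subsetneq J$. By Fact~1, the product $\prod_{i\in J\setminus K}(Q_i^J-Q_i^P)$ is $\F_K$-measurable. The induction hypothesis for the pair $(K,J)$ gives
\[
\E\Big[W_{K,J}\prod_{i\in J\setminus K}(Q_i^J-Q_i^P)\ \Big|\ \F_K\Big]\le\prod_{i\in K}(1-m_i^J)\prod_{i\in J\setminus K}(Q_i^J-Q_i^P).
\]
The numbers $m_i^J$ and the functions $q_i^J(\cdot,\X)$ and $q_i^P(\cdot,\X)$ are determined by $(X_j)_{j\notin N[J]}$. By Fact~2, taking the conditional expectation of the right side given $\F_J$ replaces each $Q_i^J-Q_i^P$ by $m_i^J-m_i^P$. Sum over $K\subsetneq J$ and add the nonnegative term for $K=J$. This yields
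\[
\E[W_{J,P}\mid\F_J]\le\sum_{K\subseteq J}\ \prod_{i\in K}(1-m_i^J)\prod_{i\in J\setminus K}(m_i^J-m_i^P)=\prod_{i\in J}(1-m_i^P),
\]
which is \eqref{eq:induction}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:det}]
By the Lipschitz assumption,
\[
Q_i^J\ge p_i(X_i,\X)\exp\Big(-\sum_{j\in N[J]}c_{ij}\Big)\ge p_i(X_i,\X)\Big(1-\sum_{k\in J}a_{ik}\Big).
\]
The monotonicity and scaling of $W$, together with Lemma~\ref{lm:linear}, give
\[
W(Q)\ge\det(\Id-A)\prod_{i\in I}p_i(X_i,\X).
\]
Take expectations and apply Lemma~\ref{lm:mass}. If $c_{ij}=c_j$, all rows of $A$ are equal and have sum $b_{\bc}(I)$, so $\det(\Id-A)=1-b_{\bc}(I)$.
\end{proof}

\subsection{Proofs of Theorem~\ref{tm:chernoff} and Corollary~\ref{co:hoeffding}}\label{app:chernoff}

\begin{proof}[Proof of Theorem~\ref{tm:chernoff}]
Put $Y_i=h_i(X_i,\X)-\psi_i(\lambda,\X)$. First let $I$ be an independent set, and put $\tau(I)=1/\lambda+4b_{\bc}(I)$ and $s=1/\tau(I)\le\lambda$. The functions
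\[
p_i(z,\x)=\exp\big(s\,h_i(z,\x)-s\,\psi_i(s,\x)\big)
\]
integrate to $1$ against $\mu_i$. The function $\psi_i(s,\cdot)$ is $\bc$-Lipschitz, so $\ln p_i(z,\cdot)$ is $2s\bc$-Lipschitz, and $b_{2s\bc}(I)=2s\,b_{\bc}(I)\le1/2$. By Jensen's inequality, $\psi_i(s,\x)\le\psi_i(\lambda,\x)$. Hence Theorem~\ref{tm:det} gives
\begin{equation}\label{eq:class}
\E\exp\Big(\frac1{\tau(I)}\sum_{i\in I}Y_i\Big)\le\E\prod_{i\in I}p_i(X_i,\X)\le2 .
\end{equation}

Now take a family $(I_k,w_k)$ attaining $\chi^*$, and replace each $I_k$ by $I_k\cap T$. Then
\[
\sum_{i\in T}Y_i=\sum_kw_k\sum_{i\in I_k}Y_i,\qquad\tau:=\sum_kw_k\tau(I_k)=\frac{\chi^*}\lambda+4b_{\bc}(T).
\]
By convexity and \eqref{eq:class},
\[
\E\exp\Big(\frac1\tau\sum_{i\in T}Y_i\Big)\le\sum_k\frac{w_k\tau(I_k)}\tau\,\E\exp\Big(\frac1{\tau(I_k)}\sum_{i\in I_k}Y_i\Big)\le2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:hoeffding}]
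Let $Z$ be the sum to be bounded and let $V=\sum_{i\in T}M_i^2$. If $V=0$ then $Z=0$, so assume $V>0$. Hoeffding's lemma says that $\psi_i(\lambda,\x)\le\int h_i(z,\x)\,\mu_i(dz)+\lambda M_i^2/8$. By Theorem~\ref{tm:chernoff},
\[
\E\exp\left(\frac{Z-\lambda V/8}{\chi^*/\lambda+4b_{\bc}(T)}\right)\le2 .
\]
By Jensen's inequality, this remains true if $Z$ is replaced by a conditional expectation of $Z$. Markov's inequality gives, with probability at least $1-\delta$,
\[
Z\le\frac{\lambda V}8+\Big(\frac{\chi^*}\lambda+4b_{\bc}(T)\Big)\ln(2/\delta),
\]
and likewise for the conditional expectation. Choose $\lambda=\sqrt{8\chi^*\ln(2/\delta)/V}$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:gen}}

\subsection{Proofs of Theorems~\ref{tm:main} and~\ref{tm:fast}}\label{app:upper}

In both proofs $\X=\bS$ and $\bc=(2\beta,\dots,2\beta)$, so that $b_{\bc}(T)=2\beta\sum_{i\in T}(d_i+1)$.

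\begin{proof}[Proof of Theorem~\ref{tm:main}]
The functions $h_i(z,\bS)=-\ell_{f_{\bS}}(z)$ form a $\bc$-stable family, and
\[
h_i(z_i,\bS)-\int h_i(z,\bS)\,D(dz)=R(f_{\bS})-\ell_{f_{\bS}}(z_i).
\]
These terms add up to $n\Phi(\bS)$. Apply Corollary~\ref{co:hoeffding} with $M_i=M$ and
\[
T=\{i:8\beta(d_i+1)\ln(2/\delta)\le M\},
\]
and bound each term outside $T$ by $M$. Dividing by $n$ gives the refined bound, which implies the displayed one. For the other direction, replace $h_i$ by $-h_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:fast}]
The functions $h_i(z,\bS)=-e_{f_{\bS}}(z)$ form a $\bc$-stable family. Let $\lambda=1/\max\{M,2B\}$. The assumption forces $\E_D[e_f]\ge0$. Since $e^t\le1+t+t^2$ for $|t|\le1$,
\[
\E_D[\exp(-\lambda e_f)]\le1-\lambda\E_D[e_f]+\lambda^2B\,\E_D[e_f]\le1-\tfrac\lambda2\E_D[e_f].
\]
Thus $\psi_i(\lambda,\bS)\le-\frac12\E_D[e_{f_{\bS}}]$. By Theorem~\ref{tm:chernoff} with $T=[n]$ and Markov's inequality, with probability at least $1-\delta$,
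\[
\frac n2\E_D[e_{f_{\bS}}]-\sum_{i=1}^ne_{f_{\bS}}(z_i)\le\Big(\frac{\chi^*}\lambda+8\beta n(\bar d+1)\Big)\ln(2/\delta).
\]
Multiply by $2/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{tm:lower}}\label{app:lower}

Let $\T=\R/\mathbb Z$, identified with $[0,1)$. In every construction, $\mathcal X$ is a finite power of $\T$, each input is uniform on $\mathcal X$, every label is $0$, and $\ell(y,y')=|y-y'|$ on $\mathcal Y=[0,M]$. The algorithms ignore the labels and the order of the sample, so we identify a sample with its inputs. An algorithm is $\beta$-uniformly stable if deleting a point changes $f_{\bS}$ by at most $\beta$ in the supremum norm. The letter $c$ denotes positive universal constants.

\begin{proof}[Proof of part (a)]
Attach an independent uniform element of $\T$ to each edge. Let $x_i\in\T^{\Delta+1}$ list the elements on the edges at $i$, followed by $\Delta+1-d_i$ fresh uniform elements. Disjoint non-adjacent sets of vertices use disjoint sets of these variables, so $G$ is a dependency graph. Put
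\[
f_{\bS}(x)=\big(M-\beta\cdot\#\{j:\text{some entry of }x\text{ equals some entry of }x_j\}\big)_+ .
\]
This algorithm is $\beta$-uniformly stable, and $R(f_{\bS})=M$. Almost surely, $f_{\bS}(x_i)=(M-\beta(d_i+1))_+$ for all $i$.
\end{proof}

Parts (b) and (c) share two lemmas. Let $\dist(\bS,\bS')$ be the least number of insertions and deletions that turn $\bS$ into $\bS'$ as multisets.

\begin{lm}\label{lm:alg}
Let $H_1,\dots,H_K\subseteq\mathcal X$ be Borel sets of measure $1/2$. Let $\mathcal E_1,\dots,\mathcal E_K\subseteq\mathcal X^n$ be Borel sets with $\Prb(\bS\in\bigcup_j\mathcal E_j)>\delta$. Suppose that each sample in $\mathcal E_j$ has at least $3n/4$ points in $H_j$, and that samples from different sets $\mathcal E_j$ are at distance at least $\rho>0$. Then some $\beta$-uniformly stable algorithm satisfies
\[
\Prb\big(\Phi(\bS)\ge\tfrac14\min\{M,\beta\rho\}\big)>\delta .
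\]
\end{lm}

\begin{proof}
By inner regularity, we may shrink the $\mathcal E_j$ to compact sets whose union still has probability greater than $\delta$, and discard the empty ones. Then $\dist(\cdot,\mathcal E_j)$ is lower semicontinuous on samples of each size, and hence measurable. Define
\[
f_{\bS}(x)=\max_j\ \mathbf 1_{\{x\notin H_j\}}\min\big\{M,\ \beta(\rho-\dist(\bS,\mathcal E_j))_+\big\}.
\]
Deleting a point changes each distance by at most $1$, which gives stability. If $\bS\in\mathcal E_j$, all terms but the $j$-th vanish, so $f_{\bS}(x)=a\mathbf 1_{\{x\notin H_j\}}$ with $a=\min\{M,\beta\rho\}$. Then $R(f_{\bS})=a/2$ and $\widehat R(f_{\bS})\le a/4$.
\end{proof}

From now on, $H_j\subseteq\T$ is the set of numbers whose $j$-th binary digit is $1$. The idea of the next lemma, to isolate one exceptionally biased feature among many independent ones, comes from the i.i.d.\ lower bounds; see \cite{dewasurendra}.

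\begin{lm}\label{lm:seed}
Let $\sigma_1,\dots,\sigma_\nu$ be independent and uniform on $\T$, where $\nu\ge16$, and let $L\ge5$. Put
\[
C_j=\#\{i:\sigma_i\in H_j\},\qquad u=\lceil3\nu/4\rceil,\qquad r=\lfloor\min\{L/5,\nu/16\}\rfloor\ge1 .
\]
For some $K$, the union of the events
\[
B_j=\{C_j\ge u+r,\text{ and }C_l\le u-1\text{ for all }l\in[K]\setminus\{j\}\},\qquad j\in[K],
\]
has probability greater than $e^{-L}$.
\end{lm}

\begin{proof}
The $C_j$ are independent binomial variables with parameters $\nu$ and $1/2$. Put $\pi_t=\Prb(C_1\ge t)$. Since $\pi_u\le1/2$, the integer $K=\lfloor1/(2\pi_u)\rfloor$ satisfies $1/4\le K\pi_u\le1/2$. The events $B_j$ are disjoint, so their union has probability
\[
K\pi_{u+r}(1-\pi_u)^{K-1}\ge\frac{\pi_{u+r}}{8\pi_u}.
\]
We have $u+r\le7\nu/8$. For $u\le t<u+r$, it follows that
\[
\Prb(C_1=t)=\frac{t+1}{\nu-t}\Prb(C_1=t+1)\le7\pi_{t+1},
\]
and so $\pi_t\le8\pi_{t+1}$. The union thus has probability at least $8^{-r-1}\ge64^{-r}>e^{-5r}\ge e^{-L}$.
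\end{proof}

\begin{proof}[Proof of part (b)]
Let $\nu=\lfloor n/k\rfloor$, so that $n/2\le k\nu\le n$. Give all points of a clique the same uniform value in $\T$, independently over the cliques. Call the values on the full cliques $\sigma_1,\dots,\sigma_\nu$.

First consider the constant algorithm $f(x)=M\mathbf 1_{\{x\notin H_1\}}$. Its gap is $\frac M{2n}\sum_i\epsilon_i$, where the $\epsilon_i$ are uniform signs, constant on cliques and independent across cliques. By the Paley--Zygmund inequality, a sum of $g$ independent signs is at least $\sqrt g/2$ with probability at least $3/32$. Split the full cliques into $s=\min\{\nu,\lfloor L/5\rfloor\}$ groups of at least $\nu/(2s)$ cliques each. The remaining clique contributes a nonnegative amount with probability at least $1/2$. So with probability at least $\frac12(3/32)^s>e^{-5s}\ge\delta$,
\[
\Phi(\bS)\ge\frac{Mk}{2n}\cdot\frac s2\sqrt{\frac\nu{2s}}\ge\frac M8\sqrt{\frac s{2\nu}}\ge cM\min\{1,\sqrt{kL/n}\}.
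\]
If $kL\ge n$ or $\nu<16$, this is at least $cM$, and we are done.

Otherwise, let $\mathcal E_j$ be the set of samples that are constant on cliques and satisfy the event $B_j$ of Lemma~\ref{lm:seed}. Such a sample has at least $k(u+r)\ge\frac34k(\nu+1)\ge\frac34n$ points in $H_j$. A sample in $\mathcal E_l$ with $l\ne j$ has fewer than $ku$ points in $H_j$. So Lemma~\ref{lm:alg} applies with $\rho=kr\ge kL/64$, and gives a gap of at least $c\min\{M,\beta kL\}$. The better of the two algorithms proves the claim.
\end{proof}

For part (c), put $m=\lfloor n/2\rfloor$. Call a vertex set \emph{large} if it has more than $m$ vertices and induces a connected subgraph. Any two large sets intersect, so they form a bramble in the sense of \cite{st}. The next lemma follows from the standard random construction of expanders \cite{pinsker}. We prove it in order to have constants that are uniform in $\Delta$.

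\begin{lm}\label{lm:expander}
Let $80\le\Delta<n$. There is a bipartite graph on $[n]$, of maximum degree at most $\Delta$, in which every set $T$ with $|T|<m/8$ is disjoint from some large set $U$ with
\[
|[n]\setminus N[U]|\le160|T|/\Delta+1 .
\]
\end{lm}

\begin{proof}
It suffices to construct the graph on $2m$ vertices, without the term $+1$, and to add an isolated vertex if $n$ is odd. Take the union of $\Delta$ independent uniform perfect matchings between two sides of size $m$, and put $a=\Delta/20\ge4$. For an integer $1\le t\le3m/4$, let $k=\lceil t/a\rceil\le t$. The probability that some $k$ vertices on one side have at most $t$ neighbors is at most
\[
2\binom mk\binom mt\Big(\frac tm\Big)^{k\Delta}\le2\Big(\frac{em}t\Big)^{2t}\Big(\frac tm\Big)^{20t}\le2\big(e^2(3/4)^{18}\big)^t\le2\cdot20^{-t}.
\]
The sum over $t$ is less than $1$. So we can fix a graph in which every set $J$ contained in one side has at least $\min\{a|J|,3m/4\}$ neighbors.

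Write $\partial J=N[J]\setminus J$. Let $|J|\le m$, and let $J_1,J_2$ be the parts of $J$ on the two sides, with $|J_1|\ge|J_2|$. Then
\[
|\partial J|\ge\min\{a|J_1|,3m/4\}-|J_2|\ge\min\{(a-1)|J|/2,\ m/4\}.
\]
Since $(a-1)/2\ge\Delta/80$, we obtain
\begin{equation}\label{eq:expand}
|J|\le m\ \text{ and }\ |\partial J|<m/4\quad\Longrightarrow\quad|J|\le80|\partial J|/\Delta\le|\partial J| .
\end{equation}

Let $|T|<m/8$. By \eqref{eq:expand}, a union of components of $G-T$ that has at most $m$ vertices has at most $|T|$ vertices. Add the components of size at most $m$ one at a time. At each step the union has at most $2|T|\le m$ vertices, and hence at most $|T|$. So $G-T$ has exactly one further component $U$. It is large and misses at most $2|T|$ vertices. Let $J$ be the complement of $N[U]$. Both $J$ and $\partial J$ are disjoint from $U$, so each has at most $2|T|<m/4$ vertices. By \eqref{eq:expand}, $|J|\le160|T|/\Delta$.
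\end{proof}

\begin{proof}[Proof of part (c)]
For $\Delta<80$, use part (b) with $k=1$. Otherwise let $G$ be the graph of Lemma~\ref{lm:expander}.

\medskip\noindent\textbf{The sample.}
We use additive secret sharing, once for each authorized set, as in \cite{bl}. Fix an irrational $\omega\in\T$, and draw independent uniform \emph{secrets} $\sigma_1,\dots,\sigma_n\in\T$. For each large set $U$ and each $i\in N[U]$, draw a \emph{sharing} $(\xi_{i,U,v})_{v\in U}$, uniformly from the vectors in $(\T^2)^U$ with
\[
\sum_{v\in U}\xi_{i,U,v}=(\sigma_i,\omega).
\]
The sharings are independent given the secrets. Any proper part of a sharing consists of independent uniform elements of $\T^2$, and it is independent of the secrets and all other sharings taken together.

The input $x_v$ consists of $\sigma_v$ and the list of all \emph{shares} $\xi_{i,U,v}$ at $v$. We pad the lists with independent uniform dummy shares to a common length $q$. Large sets have at least two vertices, so each $x_v$ is uniform on $\mathcal X=\T\times(\T^2)^q$.

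\medskip\noindent\textbf{Claim 1.} \emph{$G$ is a dependency graph of the sample, in the sense of Definition~\ref{df:dep}.}

Let $I,J$ be disjoint and non-adjacent. A large set contained in $I\cup J$ is connected, so it lies in $I$ or in $J$. Large sets intersect, so we may assume that all those contained in $I\cup J$ lie in $I$. A sharing $(i,U)$ with $U\subseteq I$ has $i\in N[I]$, and hence $i\notin J$. Every other sharing has only a proper part in $I\cup J$. Consequently the following objects are mutually independent:
\begin{itemize}
\item the vector $(\sigma_j)_{j\in J}$;
\item the vector $(\sigma_i)_{i\notin J}$ together with all sharings that have $U\subseteq I$;
\item each of the remaining shares held in $I\cup J$, including the dummies.
\end{itemize}
The vectors $(x_v)_{v\in I}$ and $(x_v)_{v\in J}$ are functions of disjoint collections of these objects. This proves the claim.

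\medskip
Call a sample in $\mathcal X^n$ \emph{valid} if its secrets are distinct and, whenever some of its shares add up to $(s,\omega)$, the number $s$ is one of its secrets.

\medskip\noindent\textbf{Claim 2.} \emph{The sample is almost surely valid.}

The secrets are almost surely distinct. Consider one of the finitely many collections of shares. If it contains a dummy, or meets some sharing in a nonempty proper part, then its sum is uniform on $\T^2$. The second coordinate of the sum is then almost surely not $\omega$. Otherwise the collection is a union of $t$ complete sharings, and the second coordinate is $t\omega$. This equals $\omega$ only for $t=1$, in which case the first coordinate is a secret. This proves the claim.

\medskip
Apply Lemma~\ref{lm:seed} to the secrets, with $\nu=n$. Let $\mathcal E_j$ be the set of valid samples whose secrets satisfy $B_j$. By Claim~2, the union of these sets has probability greater than $\delta$.

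\medskip\noindent\textbf{Claim 3.} \emph{If $\bS\in\mathcal E_j$ and $\bS'\in\mathcal E_l$ with $j\ne l$, then $\dist(\bS,\bS')\ge\rho:=\min\{m/8,\ \Delta r/160\}$.}

Let $T$ be the set of indices of the points of $\bS$ that do not occur in $\bS'$. Then $\dist(\bS,\bS')\ge|T|$, so we may assume $|T|<m/8$. We may also take $\mathcal E_j$ and $\mathcal E_l$ to contain only samples that satisfy the defining equations of the sharings, since these hold surely. Let $U$ be given by Lemma~\ref{lm:expander}. The points of $\bS$ indexed by $U$ are distinct and all occur in $\bS'$. Hence, for each $i\in N[U]$, some shares of $\bS'$ add up to $(\sigma_i,\omega)$, where $\sigma_i$ is the $i$-th secret of $\bS$. Since $\bS'$ is valid, $\sigma_i$ is also a secret of $\bS'$. Now $\bS$ has at least $u+r$ distinct secrets in $H_j$, while $\bS'$ has at most $u-1$. Therefore
\[
r+1\le|[n]\setminus N[U]|\le160|T|/\Delta+1,
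\]
which proves the claim.

\medskip
Since $r\ge\frac12\min\{L/5,n/16\}$, we have $\rho\ge c\min\{n,(\Delta+1)L\}$. Lemma~\ref{lm:alg}, applied with the sets $H_j\times(\T^2)^q$, completes the proof.
\end{proof}

\subsection{Proofs of the Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{co:minimax}]
Put $L=\ln(1/\delta)$. Clearly $\varepsilon^*\le M$, and Theorem~\ref{tm:main} gives
\[
\varepsilon^*\le M\sqrt{\chi L/n}+16\beta(\Delta+1)L .
\]
Next fix any sample $\bS_0$ of size $n$. The losses of $f_{\bS}$ and $f_{\bS_0}$ differ by at most $2\beta n$ at every point. Theorem~\ref{tm:main} for the constant algorithm $f_{\bS_0}$ therefore gives $\varepsilon^*\le M\sqrt{\chi L/n}+4\beta n$. These three estimates give the upper bound. For the lower bound, take the larger of the bounds in Theorem~\ref{tm:lower}(b), with $k=\chi$, and Theorem~\ref{tm:lower}(c). Both graphs have maximum degree at most $\Delta$ and fractional chromatic number at most $\chi$.
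\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:convex}]
Let $f^*$ minimize $R$, and take $g=\ell_{f^*}$ in Theorem~\ref{tm:fast}. From
\[
\tfrac\alpha2\|f-f^*\|^2\le R(f)-R(f^*)\le\kappa\|f-f^*\|\qquad\text{and}\qquad|e_f|\le\kappa\|f-f^*\|,
\]
the assumptions hold with $M=B=2\kappa^2/\alpha$. For stability, let $f=f_{\bS}$ and $f'=f_{\bS^{\setminus i}}$. Strong convexity and the optimality of $f$ and $f'$ give
\[
\tfrac{n\alpha}2\|f'-f\|^2\le\sum_{j=1}^n\big(\ell_{f'}(z_j)-\ell_f(z_j)\big)\le\ell_{f'}(z_i)-\ell_f(z_i)\le\kappa\|f'-f\| .
\]
So we can take $\beta=2\kappa^2/(\alpha n)$. The empirical term in Theorem~\ref{tm:fast} is nonpositive. The other term equals
\[
\big(8\chi^*+32(\bar d+1)\big)\frac{\kappa^2\ln(2/\delta)}{\alpha n},
\]
and both $\chi^*$ and $\bar d+1$ are at most $\Delta+1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:test}]
Take $\X=(z_1,\dots,z_{n+k})$ and $h_i(z,\X)=\ell_{f_{\bS}}(z)$. This family is $\bc$-stable with $c_j=2\beta$ for $j\le n$ and $c_j=0$ for $j>n$. For $T=\{n+1,\dots,n+k\}$ we have $b_{\bc}(T)=2\beta s$. Apply the conditional form of Corollary~\ref{co:hoeffding} on $G'$, given $\bS$, and divide by $k$.
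\end{proof}

\end{document}
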